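# Sharp Limits of Robust Duality for Homogeneous Polynomial Programs under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Lee proved that robust strong duality holds, with no constraint qualification, for solvable programs that are built from the monomials $x_1^k,\dots,x_n^k$ and have interval uncertainty in the constraint coefficients. We determine how far this set of monomials can be enlarged for programs on $\mathbb R^n$. For every degree $k$ and every number $m$ of constraints, we characterize the sets of monomials of degree $k$ for which their conclusion holds for all data. For fixed $k$ and $m$, the largest such set has size of order $n^{\lceil k/m\rceil}$ if $m\ge2$, and of order $n^{\lceil 4k/3\rceil/2}$ if $m=1$. Its size is exactly $n$ if $m\ge k$. When duality is required only under the Slater condition, we obtain a second characterization, which is complete for odd $k$ and for $k=2$. In that setting, sets with at least a constant times $n^{k/2+k/(4m+2)}$ monomials exist for every $k\ge2$, and for $k=2$ the order of the largest size is that of an extremal graph of large girth.

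**Key words.** Robust optimization, duality under uncertainty, sparse polynomials, neighborly polytopes, cover-free families.

**AMS subject classification.** 90C46, 90C26, 52B12, 05D05

## 1 Introduction

Let $A\subseteq\mathbb Z^n_+$ be a nonempty set of exponent vectors, each with coordinate sum $k\ge1$. We call $A$ a *support of degree* $k$ and write $\phi(x)=(x^\alpha)_{\alpha\in A}\in\mathbb R^A$. The uncertain homogeneous polynomial program with this support is

$$\text{(UP)}\quad \inf_{x\in\mathbb R^n}\{a^T\phi(x): b_i^T\phi(x)\le\beta_i,\ i=1,\dots,m\},$$

where $a\in\mathbb R^A$ and $\beta_i\in\mathbb R$ are known, while $b_i$ is only known to lie in a box $\mathcal V_i=\prod_{\alpha\in A}[\underline b_{i\alpha},\overline b_{i\alpha}]$. Its robust counterpart is

$$\text{(RP)}\quad \inf_{x\in\mathbb R^n}\{a^T\phi(x): b_i^T\phi(x)\le\beta_i\ \ \forall b_i\in\mathcal V_i,\ i=1,\dots,m\},$$

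and the optimistic counterpart of its Lagrangian dual is

$$\text{(ODP)}\quad \sup_{b_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in\mathbb R^n}\Big\{a^T\phi(x)+\sum_{i=1}^m\lambda_i\big(b_i^T\phi(x)-\beta_i\big)\Big\}.$$

*Robust strong duality* means that these two values are equal, possibly to $-\infty$, and that the supremum is attained. We study two properties of the support $A$.

- $(D_m)$: robust strong duality holds for all data with $m$ constraints for which (RP) has a global minimizer.
- $(S_m)$: robust strong duality holds for all data with $m$ constraints that satisfy the Slater condition, that is, for which some point satisfies all constraints of (RP) strictly.

For convex problems, this type of duality was introduced by Beck and Ben-Tal [1] and developed in [11, 19]. Characterizations for a given uncertain problem appear in [3, 11]. Jeyakumar, Li and Lee [12] found two non-convex classes in which it holds for all data. One consists of quadratic programs with one constraint, spectral norm uncertainty and a Slater point [12, Corollary 5.1]. The other is the separable support $\{ke_1,\dots,ke_n\}$, which has $(D_m)$ for every $m$ [12, Corollary 5.2].

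The second result rests on the substitution $y=\phi(x)$, whose range is a polyhedron of full dimension. This cannot happen with more than $n$ monomials. We show that duality nevertheless survives for much larger supports, and we find where it stops. Theorem 4.1 characterizes $(D_m)$, for every support of degree $k$, by three combinatorial conditions. Theorem 5.1 shows that the largest size $M(n,k,m)$ of a support with $(D_m)$ equals $n$ if $m\ge k$, and that, for fixed $k$ and $m$,

$$M(n,k,m)=\begin{cases}\Theta\big(n^{\lceil 4k/3\rceil/2}\big),& m=1,\\[2pt] \Theta\big(n^{\lceil k/m\rceil}\big),& m\ge2.\end{cases}$$

Thus, for large $n$, the separable class has the largest possible size precisely when $m\ge k$. Our results also limit the first class. Spectral norm uncertainty permits all $n(n+1)/2$ quadratic monomials in a problem with one constraint. Interval uncertainty permits only $\Theta(n^{3/2})$ of them, even under the Slater condition.

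The results of [12] are stated over an open set $X_0$. We work with $X_0=\mathbb R^n$. Our necessary conditions and upper bounds therefore apply to the formulation in [12] as well, while our positive results are claimed only on $\mathbb R^n$.

Several ingredients come from combinatorics. The exponent $\lceil k/m\rceil$ for cover-free families is due to Erdős, Frankl and Füredi [5]. The exponent $\lceil4k/3\rceil/2$ for union-free families is due to Frankl and Füredi [7]. Our upper bounds use the corresponding counting arguments. Our lower bounds require more, because the exponent vectors must also span a neighborly polytope. Tran and Ziegler [18] studied the size of such polytopes for square-free monomials of degree two and related it to girth. For $(k,m)=(3,2)$ we use a construction of Gishboliner and Shapira [9]. To our knowledge, the characterizations of duality, the order of $M(n,k,m)$, and the construction of 2-neighborly polytopes of optimal order in every degree are new.

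Section 2 introduces the three conditions on the support. Section 3 relates them to robust inequality systems, and Section 4 characterizes $(D_m)$. Section 5 determines the order of $M(n,k,m)$. Section 6 treats $(S_m)$.

## 2 Preliminaries

For $\alpha\in\mathbb Z^n_+$, let $\sigma(\alpha)=\{j:\alpha_j>0\}$. We call $\alpha$ *even* if all its entries are even. The range of $\phi$ lies in the cone

$$K=\{y\in\mathbb R^A: y_\alpha\ge0\text{ for every even }\alpha\in A\}.$$

For a box $\mathcal V_i$, put $G_i(y)=\max_{b\in\mathcal V_i}b^Ty$. The constraints of (RP) then read $G_i(\phi(x))\le\beta_i$. Constants in asymptotic estimates depend only on the fixed parameters, such as $k$ and $m$.

Both $(D_m)$ and $(S_m)$ pass to nonempty subsets of $A$, since coefficients may be fixed at zero. They also cover problems with fewer than $m$ constraints, since the constraint $0\le1$ may be added. The facts on linear inequalities that we use can be found in [17].

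**Definition 2.1.** Let $r\ge1$. The support $A$ is

- *$r$-cover-free* if no $\sigma(\gamma)$, $\gamma\in A$, is contained in the union of the sets $\sigma(\alpha)$ of at most $r$ other members of $A$;
- *$r$-neighborly* if, for each $B\subseteq A$ with $|B|\le r$, some $w\in\mathbb R^n$ satisfies
$$w^T\alpha=0\quad(\alpha\in B),\qquad w^T\gamma>0\quad(\gamma\in A\setminus B);\tag{2.1}$$
- *$r$-sign-independent* if no nonempty set of at most $r$ non-even members of $A$ has an even sum.

A *relation* in $A$ is an identity

$$\sum_{\alpha\in P}\lambda_\alpha\alpha=\sum_{\gamma\in Q}\mu_\gamma\gamma$$

with positive coefficients, where the *sides* $P,Q\subseteq A$ are nonempty and disjoint. It is *minimal* if every proper subset of $P\cup Q$ is linearly independent. The following criterion is standard.

**Lemma 2.1.** *If $A$ is $r$-neighborly, then no relation has a side with at most $r$ members. If $A$ is not $r$-neighborly, then some minimal relation has such a side.*

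*Proof.* If $|P|\le r$, a vector $w$ satisfying (2.1) for $B=P$ is zero on the left side of the relation and positive on the right. This proves the first statement.

Suppose that (2.1) has no solution for some $B$ with $|B|\le r$. Motzkin's transposition theorem gives a nonzero $c\in\mathbb R^A$ with $\sum c_\alpha\alpha=0$ and $c\ge0$ outside $B$. Among all nonzero linear dependences with at most $r$ negative entries, choose $c$ with the fewest nonzero entries.

Suppose that a nonzero dependence $c'$ uses a proper subset of these entries. Take $\tau$ of least absolute value such that a nonzero entry of $c$ vanishes in $c+\tau c'$. This dependence is nonzero and has no new negative entries, contrary to the choice of $c$.

Finally, $\sum c_\alpha=0$, because all members of $A$ have coordinate sum $k$. So $c$ has entries of both signs and defines the required minimal relation. □

The next lemma describes the sparse vectors in the range of $\phi$. Its first part is a real form of the correspondence between faces and torus orbits in toric geometry [8].

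**Lemma 2.2.** *Let $A$ be $(m+1)$-neighborly and $(m+1)$-sign-independent. Then each $y\in K$ with at most $m+1$ nonzero entries lies in the closure of $\phi(\mathbb R^n)$. If $A$ is also $m$-cover-free, then each $y\in K$ with at most $m$ nonzero entries lies in $\phi(\mathbb R^n)$.*

*Proof.* Let $B=\{\alpha:y_\alpha\ne0\}$. Applying (2.1) to the sets $B\setminus\{\alpha\}$ shows that $B$ is linearly independent. So some $u\in\mathbb R^n$ satisfies $u^T\alpha=\log|y_\alpha|$ for all $\alpha\in B$.

The non-even members of $B$ are linearly independent modulo 2. Hence some $s\in\{0,1\}^n$ satisfies $(-1)^{s^T\alpha}=\operatorname{sign}y_\alpha$ for these members. The same equation holds for the even members, because $y\in K$. The point with coordinates $z_j=(-1)^{s_j}e^{u_j}$ therefore satisfies $z^\alpha=y_\alpha$ for all $\alpha\in B$.

Take $w$ as in (2.1) and put $x_j(\tau)=z_je^{-\tau w_j}$. Then $\phi(x(\tau))\to y$ as $\tau\to\infty$.

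For the second statement, replace $z_j$ by zero whenever $j\notin\bigcup_{\alpha\in B}\sigma(\alpha)$. The monomials in $B$ keep their values, and all others vanish because $A$ is $m$-cover-free. □

We shall also use the following condition:

$$\text{(E)}\qquad\text{no }\gamma\in A\text{ lies in the convex hull of the even members of }A\setminus\{\gamma\}.$$

It holds if $A$ has no even member. It also holds if $A$ is 1-cover-free, since a member $\alpha$ with positive weight in a convex combination equal to $\gamma$ satisfies $\sigma(\alpha)\subseteq\sigma(\gamma)$.

**Lemma 2.3.** *Assume (E). If $c^Ty<0$ for some $y\in K$, then $\inf_xc^T\phi(x)=-\infty$.*

*Proof.* We use the usual Newton polytope argument [16]. If $c^T\phi$ is bounded below, then it is nonnegative by homogeneity. Let $\alpha$ be a vertex of the convex hull of $\{\gamma:c_\gamma\ne0\}$, and choose $w$ so that $w^T\gamma$ is maximized over this set only at $\alpha$. Substituting $x_j=\pm e^{\tau w_j}$ with all choices of signs and letting $\tau\to\infty$ shows that $\alpha$ is even and $c_\alpha>0$.

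By (E), every $\gamma$ with $c_\gamma\ne0$ must itself be such a vertex. Hence $c^Ty\ge0$ on $K$. □

## 3 Robust Inequality Systems

### Necessary conditions on the support

A coefficient that ranges over $[-\rho,\rho]$ contributes $\rho|x^\gamma|$ to a robust constraint. We use such terms to make chosen monomials vanish, first exactly and then approximately.

**Theorem 3.1. (Covering obstruction)** *If $A$ has $(D_m)$, then $A$ is $m$-cover-free.*

*Proof.* Otherwise, choose distinct $\gamma,\alpha_1,\dots,\alpha_t\in A$ with $\sigma(\gamma)\subseteq\bigcup_i\sigma(\alpha_i)$ and with $t\le m$ as small as possible. Consider the problem with $t$ constraints

$$\inf\{-x^{\alpha_t}:\ bx^\gamma\le0\ \ \forall b\in[-1,1],\quad -x^{\alpha_i}\le-1\ \ (i<t)\}.$$

By minimality of $t$, the indicator vector of $\bigcup_{i<t}\sigma(\alpha_i)$ is feasible. Every feasible $x$ has $x_j=0$ for some $j\in\sigma(\gamma)$. This index lies in no $\sigma(\alpha_i)$ with $i<t$, so it lies in $\sigma(\alpha_t)$. Thus the optimal value is $0$ and is attained.

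Property $(D_m)$ now gives $c\in\mathbb R$ and $\lambda_i\ge0$ such that

$$-x^{\alpha_t}+cx^\gamma+\sum_{i<t}\lambda_i(1-x^{\alpha_i})\ge0\qquad(x\in\mathbb R^n).$$

If $t=1$, the nonconstant function $x^{\alpha_1-\gamma}$ would be bounded on the positive orthant, which is false. If $t\ge2$, let $x$ be $\tau>0$ times the indicator vector of $\sigma(\alpha_t)$. Minimality of $t$ gives $x^\gamma=0$. The left side is then at most $-\tau^k+\sum\lambda_i$, which is negative for large $\tau$. □

**Theorem 3.2. (Face and sign obstructions)** *Assume (E). If $A$ has $(D_m)$ or $(S_m)$, then $A$ is $(m+1)$-neighborly and $(m+1)$-sign-independent.*

*Proof.* Let $B=\{\alpha_0,\dots,\alpha_t\}\subseteq A$ have $t+1$ members, where $1\le t\le m$. Fix $\rho>0$ and signs $\epsilon_i\in\{\pm1\}$, with $\epsilon_i=1$ whenever $\alpha_i$ is even. Write $z_i=\epsilon_ix^{\alpha_i}$. For $\beta\in\{0,1\}$, consider the following instance of (RP):

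$$(T_\beta)\quad\inf_x\Big\{z_t-2z_0:\ z_{i-1}-z_i+\rho\sum_{\gamma\in A\setminus B}|x^\gamma|\le\beta,\ \ i=1,\dots,t\Big\}.$$

[**Unboundedness**] Define $y\in K$ by $y_{\alpha_i}=\epsilon_i$ and $y_\gamma=0$ outside $B$. For all multipliers and scenarios, the coefficient vector $c=a+\sum\lambda_ib_i$ of the Lagrangian satisfies $c^Ty=-1$. By Lemma 2.3, the optimistic dual has value $-\infty$.

The origin is a Slater point of $(T_1)$, so $(S_m)$ implies that $(T_1)$ is unbounded below. Under $(D_m)$, the origin cannot minimize $(T_0)$. Hence $(T_0)$ has a feasible point with negative value. Scaling this point shows again that $(T_1)$ is unbounded below.

[**Normalization**] Choose $x$ feasible for $(T_1)$ with $z_t-2z_0<-3t$. The constraints give $z_0-t\le z_i\le z_t+t$ for all $i$. It follows that $z_0>2t$ and $z_0/2\le z_i\le2z_0$. The first constraint gives $\rho|x^\gamma|\le1+z_1-z_0\le2z_0$ for $\gamma\notin B$. After dividing $x$ by $z_0^{1/k}$ and perturbing it slightly, we obtain a point with nonzero coordinates such that

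$$\tfrac13\le\epsilon_ix^{\alpha_i}\le3\quad(i=0,\dots,t),\qquad |x^\gamma|\le3/\rho\quad(\gamma\in A\setminus B).\tag{3.1}$$

[**Signs**] Suppose that all $\alpha_i$ are non-even and that their sum is even. Then $\prod_ix^{\alpha_i}\ge0$ for every $x$. Choosing signs with product $-1$ contradicts (3.1). So $A$ is $(m+1)$-sign-independent.

[**Faces**] Put $u_j=-\log|x_j|$. Then $|u^T\alpha|\le\log3$ on $B$, and $u^T\gamma\ge\log(\rho/3)$ outside $B$. Let $u'$ be the orthogonal projection of $u$ onto the span of $B$. The function $v\mapsto\max_{\alpha\in B}|v^T\alpha|$ is a norm on this span, so $u'$ is bounded independently of $\rho$. For large $\rho$, the vector $w=u-u'$ satisfies (2.1).

It remains to treat $|B|\le1$. For the empty set, take $w=(1,\dots,1)$. For $\{\alpha\}$ and $|A|\ge3$, add the vectors found for two different pairs containing $\alpha$. If $|A|\le2$, then $A$ is linearly independent and (2.1) is always solvable. □

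### Sufficient conditions on the support

The range of $\phi$ may have much smaller dimension than $K$. The next theorem shows when no system of $m+1$ robust inequalities can detect the difference.

**Theorem 3.3. (Exact linearization)** *Let $A$ be $(m+1)$-neighborly and $(m+1)$-sign-independent. Let $\mathcal V_0,\dots,\mathcal V_m$ be boxes and let $\beta_0,\dots,\beta_m\in\mathbb R$.*

(i) *If the system $G_i(y)<\beta_i$, $i=0,\dots,m$, has a solution in $K$, then it has one in $\phi(\mathbb R^n)$.*

(ii) *If $A$ is also $m$-cover-free, the same is true of the system $G_i(y)\le\beta_i$, $i=0,\dots,m$.*

*Proof.* Consider the linear system

$$\sum_{\alpha\in A}\big(\overline b_{i\alpha}y^+_\alpha-\underline b_{i\alpha}y^-_\alpha\big)+s_i=\beta_i\quad(i=0,\dots,m),\qquad y^+,y^-,s\ge0,\tag{3.2}$$

in which $y_\alpha^-$ is omitted when $\alpha$ is even. The positive and negative parts of any $y\in K$ with $G_i(y)\le\beta_i$ for all $i$ give a solution of (3.2). Conversely, any solution of (3.2) gives such a vector $y=y^+-y^-$.

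If (3.2) is solvable, it has a basic solution, whose positive variables have linearly independent columns. There are at most $m+1$ such variables.

(i) Apply this with $\beta_i-\delta$ in place of $\beta_i$, for small $\delta>0$. We obtain $y\in K$ with at most $m+1$ nonzero entries and with $G_i(y)<\beta_i$ for all $i$. The claim follows from Lemma 2.2 and continuity.

(ii) Take a basic solution of (3.2). If at most $m$ variables are positive, then $y\in\phi(\mathbb R^n)$ by Lemma 2.2. Otherwise exactly $m+1$ variables are positive, and their columns form a nonsingular matrix. In that case (3.2) remains solvable when all $\beta_i$ are decreased slightly, and (i) applies. □

## 4 Robust Duality

We compare both (RP) and (ODP) with the linear program

$$\text{(LP)}\quad \ell=\inf\{a^Ty:\ y\in K,\ G_i(y)\le\beta_i,\ i=1,\dots,m\}.$$

**Lemma 4.1.** *If (RP) is feasible and $\inf\text{(RP)}\le\ell$, then robust strong duality holds.*

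*Proof.* Weak duality gives $\sup\text{(ODP)}\le\inf\text{(RP)}$, which settles the case $\ell=-\infty$. Otherwise $\ell$ is finite, because (LP) is feasible.

Write the $i$th constraint of (LP) as $v^Ty\le\beta_i$ for all vertices $v$ of $\mathcal V_i$. Linear programming duality gives $\lambda_{iv}\ge0$ with

$$a^Ty+\sum_{i,v}\lambda_{iv}(v^Ty-\beta_i)\ge\ell\qquad(y\in K).$$

Put $\lambda_i=\sum_v\lambda_{iv}$, and choose $b_i\in\mathcal V_i$ with $\lambda_ib_i=\sum_v\lambda_{iv}v$. Since $\phi(\mathbb R^n)\subseteq K$, the objective of (ODP) at this point is at least $\ell$. □

**Theorem 4.1. (Characterization of robust duality)** *For a support $A$ of degree $k$ and an integer $m\ge1$, the following are equivalent.*

(i) *$A$ has $(D_m)$.*

(ii) *$A$ is $m$-cover-free, $(m+1)$-neighborly and $(m+1)$-sign-independent.*

(iii) *For all data with $m$ constraints for which (RP) is feasible, robust strong duality holds, and the infimum of (RP) is attained if it is finite.*

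*Proof.* [(i) ⇒ (ii)] By Theorem 3.1, $A$ is $m$-cover-free. Hence it satisfies (E), and Theorem 3.2 applies.

[(ii) ⇒ (iii)] Let $y$ be feasible for (LP). Theorem 3.3(ii), with $\mathcal V_0=\{a\}$ and $\beta_0=a^Ty$, gives a feasible point of (RP) with value at most $a^Ty$. So $\inf\text{(RP)}=\ell$, and Lemma 4.1 applies. If $\ell$ is finite, we may take $y$ optimal, which gives attainment.

[(iii) ⇒ (i)] This is immediate. □

The separable support satisfies (ii) for every $m$. This recovers [12, Corollary 5.2] on $\mathbb R^n$.

**Example 4.1.** Let $k=2$ and $m=1$. Regard each monomial $x_ix_j$ of $A$ with $i\ne j$ as an edge of a graph. Every quadratic support is 2-sign-independent. It is 1-cover-free exactly when no variable whose square occurs lies on an edge. The squares then take part in no relation, and by [18, Theorem 13] the support is 2-neighborly exactly when the graph has no 4-cycle.

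For instance, the Petersen graph gives 15 monomials in 10 variables with property $(D_1)$.

**Example 4.2.** One uncertain coefficient is enough to destroy the duality that the S-lemma [15] provides for certain data. Consider

$$\inf\{-x_1^2+\tfrac12x_2^2:\ x_1^2+bx_1x_2-x_2^2\le1\ \ \forall b\in[-2,2]\}.$$

The robust constraint is $x_1^2+2|x_1x_2|-x_2^2\le1$, and the origin is a Slater point. If $|x_2|\le2|x_1|$, the constraint gives $x_1^2\le1$. If $|x_2|>2|x_1|$, the objective is positive. So the minimum is $-1$, attained at $(1,0)$.

In the Lagrangian, the coefficients of $x_1^2$ and $x_2^2$ are $\lambda-1$ and $\frac12-\lambda$. One of them is negative, so the optimistic dual has value $-\infty$.

## 5 The Largest Classes of Uncertain Polynomial Problems with Robust Duality

We now determine how many monomials the conditions of Theorem 4.1 allow.

**Theorem 5.1. (Sharp size of the support)** *If $m\ge k$, then $M(n,k,m)=n$. For fixed $k$ and $m$, as $n\to\infty$,*

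$$M(n,k,1)=\Theta\big(n^{\lceil4k/3\rceil/2}\big),\qquad M(n,k,m)=\Theta\big(n^{\lceil k/m\rceil}\big)\quad(m\ge2).$$

The proof occupies this section. Throughout, we put $D=\lfloor2k/3\rfloor$, so that $k-D/2=\lceil4k/3\rceil/2$.

### Upper Bounds

Let $A$ be $m$-cover-free and let $h=\lceil k/m\rceil$. As in [5], split each $\sigma(\alpha)$ into at most $m$ nonempty parts of size at most $h$. One of these parts is contained in no $\sigma(\gamma)$ with $\gamma\ne\alpha$, and this part determines $\alpha$. Hence

$$|A|\le\sum_{j=1}^h\binom nj.\tag{5.1}$$

For $m\ge k$, the right side is $n$, and the separable support attains it.

Next, fix $0\le s\le k$. Write each $\alpha\in A$, in one fixed way, as a sum of exponent vectors of degrees $s$ and $k-s$. Regard this pair as an edge of a bipartite graph $\Gamma_s(A)$. The graph has $|A|$ edges, and its parts have at most $n^s$ and $n^{k-s}$ vertices. The alternate edges of a cycle of length $2t$ form a relation with $t$ members on each side. Lemma 2.1 gives

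$$A\text{ is }r\text{-neighborly}\ \Longrightarrow\ \Gamma_s(A)\text{ has no cycle of length at most }2r.\tag{5.2}$$

Take $r=2$ and $s=D$, and count as in [7, 13]. Two right vertices have at most one common neighbor. So the degrees $d_u$ of the left vertices satisfy $\sum_ud_u(d_u-1)\le n^{2(k-D)}$. The Cauchy–Schwarz inequality, applied to the numbers $\max\{d_u-1,0\}$, shows that every 2-neighborly support satisfies

$$|A|\le n^D+n^{D/2}n^{k-D}\le2n^{k-D/2}.\tag{5.3}$$

By Theorem 4.1, the upper bounds of Theorem 5.1 follow from (5.1) and (5.3).

### Problems with Two or More Constraints

Put $\nu=\lfloor n/k\rfloor$, and label $k\nu$ of the variables as $x_{j,l}$, where $1\le j\le k$ and $1\le l\le\nu$. We identify a *word* $\alpha\in\{1,\dots,\nu\}^k$ with the exponent vector of the square-free monomial $\prod_jx_{j,\alpha(j)}$. Comparing coordinates in a relation gives the following fact.

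(W) *In a relation among words, the two sides use the same set of letters in each position. In particular, each side has at least two words.*

**Proposition 5.1.** *Fix $k,r\ge2$ and $1\le h\le k$, and put $\theta=\min\{h,\,kr/(2r-1)\}$. There is an $r$-neighborly and $r$-sign-independent set of $\Omega(\nu^\theta)$ words, any two of which agree in fewer than $h$ positions.*

*Proof.* We use the deletion method. Let $N=\varepsilon\nu^\theta$ with $0<\varepsilon<1$. Select each word independently with probability $p=N/\nu^k$. Call the following sets of selected words *bad*:

1. two words that agree in at least $h$ positions;
2. $s$ words, where $2\le s\le2r$, that use at most $s/2$ letters in each position.

The expected number of bad sets of the first kind is at most $2^k\nu^{2k-h}p^2\le2^k\varepsilon N$.

Put $R=N/\nu^{k/2}$. For each $s$, the expected number of the second kind is

$$O(\nu^{sk/2}p^s)=O(R^s)=O(1+R^{2r}).$$

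Moreover, $R^{2r}=N\cdot N^{2r-1}/\nu^{kr}\le\varepsilon N$. The implied constants do not depend on $\varepsilon$.

Delete one word from each bad set. For small $\varepsilon$ and large $\nu$, some outcome leaves at least $N/2$ words.

By (W), a relation whose smaller side has $t\le r$ words contains a bad set with $s=2t$. A nonempty set of at most $r$ words with an even sum uses each of its letters at least twice in each position, so it is also bad. Lemma 2.1 now gives the result. □

Let $2\le m<k$, and take $r=m+1$ and $h=\lceil k/m\rceil\ge2$. The resulting set is $m$-cover-free, because $m$ other words cover at most $m(h-1)<k$ variables of a given word. Since $k\ge m(h-1)+1$, we have

$$(m+1)k-(2m+1)h\ \ge\ (h-2)(m^2-m-1)+m^2-2m-1.\tag{5.4}$$

The right side is positive for $m\ge3$, and nonnegative for $m=2$ and $h\ge3$. The left side is also positive for $(k,m)=(4,2)$. Thus $\theta=h$ in every case except $(k,m)=(3,2)$.

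For that case we use the triple system of Gishboliner and Shapira [9]. The construction and the final algebraic identity below are theirs. We check that their system is neighborly.

**Proposition 5.2.** *For $k=3$, there is a 2-cover-free, 3-neighborly and 3-sign-independent set of $\Omega(\nu^2)$ words.*

*Proof.* Choose an odd prime $p\in[\nu/2,\nu]$, and use $\mathbb F_p$ as the set of letters. Take the $(p-1)^2/4$ words

$$(u,\ u+v,\ uv),\qquad u\text{ a nonzero square},\quad v\text{ a non-square}.$$

Any two entries determine $(u,v)$, so distinct words agree in at most one position. Hence the set is 2-cover-free. Among at most three words, each has a variable that the others lack, so the set is 3-sign-independent.

[**Reduction to a grid**] Suppose that a relation has sides $P,Q$ with $|P|\le3$. By (W), each $\gamma\in Q$ agrees with a word of $P$ in every position. It agrees with each word of $P$ at most once. So $P=\{\alpha_1,\alpha_2,\alpha_3\}$, and in each position $\gamma$ agrees with exactly one $\alpha_i$.

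Every letter of $P$ is used by $Q$ in the same position. Therefore the three words of $P$ have distinct letters in each position. Each $\gamma\in Q$ has the form $\gamma(j)=\alpha_{\pi(j)}(j)$ for a permutation $\pi$ of $\{1,2,3\}$. By (W), for every pair $(j,i)$ one of these permutations satisfies $\pi(j)=i$.

An even and an odd permutation of three elements agree at some $j$, and no other permutation takes their common value there. So they cannot both be absent. Hence $Q$ contains all three even permutations or all three odd ones. After renumbering $P$ and writing $\alpha_i=(\xi_i,\eta_i,\zeta_i)$, we may assume that $Q$ contains $(\xi_{i+1},\eta_{i+2},\zeta_i)$ for every $i$ modulo 3.

[**Exclusion of the grid**] Each word $(\xi,\eta,\zeta)$ of the system satisfies $\zeta=\xi(\eta-\xi)$. Thus

$$\xi_i(\eta_i-\xi_i)=\xi_{i+1}(\eta_{i+2}-\xi_{i+1})\qquad(i\bmod3).$$

Multiply by $\xi_{i+2}$ and sum over $i$. The terms containing the $\eta_i$ cancel, leaving

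$$(\xi_1-\xi_2)(\xi_2-\xi_3)(\xi_3-\xi_1)=0.$$

This is impossible because the $\xi_i$ are distinct. By Lemma 2.1, the set is 3-neighborly. □

Together with Theorem 4.1, the two propositions prove Theorem 5.1 for $m\ge2$.

### Problems with a Single Constraint

For $r=2$, independent sampling gives the exponent $2k/3$. This matches (5.3) only when $3$ divides $k$. To reach the bound in every degree, we pull back a Sidon set by a random additive map. The Sidon set is the parabola of Erdős and Turán [6].

**Proposition 5.3.** *For every fixed $k\ge2$, there is a 2-neighborly set of $\Omega(\nu^{k-D/2})$ words.*

*Proof.* Note that $2D\ge k$ and $\lfloor D/2\rfloor=\lfloor k/3\rfloor$. The *distance* between two words is the number of positions in which they differ.

[**Construction**] Let $L>120$ be a large constant. Choose a prime $p$ with $L\nu^{D/2}\le p\le2L\nu^{D/2}$, and put

$$\Pi=\{(s,s^2):s\in\mathbb F_p\}.$$

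The sum of two points of $\Pi$ determines them up to order, since $s+s'$ and $s^2+s'^2$ determine $ss'$.

Choose independent uniform vectors $H_{j,l}\in\mathbb F_p^2$, and set $H(\alpha)=\sum_jH_{j,\alpha(j)}$. Select the words with $H(\alpha)\in\Pi$. Their expected number is $N=\nu^k/p$.

If at most five words are linearly independent over $\mathbb R$, then they are linearly independent over $\mathbb F_p$. Indeed, a 0/1 determinant of order at most five has absolute value at most $120$. The values of $H$ on such words are therefore independent and uniform. This applies in particular to any two distinct words.

[**Deletion**] We remove three kinds of sets of selected words.

1. *Two words at distance at most $D/2$.* Their expected number is at most
$$2^k\nu^{k+D/2}p^{-2}\le2^kN/L.$$
2. *Two words at distance at most $D$ with the same value of $H$.* Their expected number is at most
$$2^k\nu^{k+D}p^{-3}\le2^kN/L^2.$$
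3. *Five linearly independent words that use at most two letters in each position.* Since $2D\ge k$, their expected number is at most
$$2^{5k}\nu^{2k}p^{-5}\le2^{5k}N/L^4.$$

Delete one word from each such set. For large $L$, some outcome leaves a set $A$ with at least $N/2\ge\nu^{k-D/2}/(4L)$ words. Distinct words of $A$ have distance at least $\lfloor k/3\rfloor+1>k/3$. If they have the same value of $H$, their distance is at least $D+1>2k/3$.

[**Verification**] Suppose that $A$ is not 2-neighborly. By Lemma 2.1 and (W), there is a minimal relation

$$\lambda\alpha+\lambda'\alpha'=\sum_{t=1}^s\mu_t\gamma_t,\qquad s\ge2.$$

Each $\gamma_t$ takes its letter in every position from $\alpha$ or $\alpha'$. For each position $j$ in which $\alpha$ and $\alpha'$ differ, put $T_j=\{t:\gamma_t(j)=\alpha'(j)\}$. Then

$$\sum_{t\in T_j}\mu_t=\lambda',\qquad\sum_{t\notin T_j}\mu_t=\lambda.$$

So the $T_j$ are nonempty proper subsets of $\{1,\dots,s\}$, and none properly contains another. All the words in the relation are distinct. Hence each index lies in some $T_j$ and outside some $T_j$, and any two indices are separated by some $T_j$.

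[Case 1: $s\ge4$] The relation has at least six words. By minimality, any five are linearly independent. They form a set of the third kind, which is impossible.

[Case 2: $s=3$] If both a singleton and a pair occurred among the $T_j$, they would be complementary and no other set could occur. The two indices in the pair would not be separated. So the sets that occur are exactly the three singletons or exactly the three pairs.

In the first case, $\gamma_1,\gamma_2,\gamma_3$ differ from $\alpha$ on three disjoint sets of positions. In the second case, the same is true with $\alpha'$. Each of these sets has more than $k/3$ elements, a contradiction.

[Case 3: $s=2$] Each $T_j$ is a singleton. Hence $\alpha+\alpha'=\gamma_1+\gamma_2$, and the distances from $\alpha$ to $\gamma_1$ and $\gamma_2$ have sum at most $k$. Also,

$$H(\alpha)+H(\alpha')=H(\gamma_1)+H(\gamma_2).$$

All four values lie on $\Pi$, so $H(\alpha)$ equals $H(\gamma_1)$ or $H(\gamma_2)$. One of the two distances therefore exceeds $2k/3$, and the other exceeds $k/3$. This is again a contradiction. □

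Every set of words is 1-cover-free and 2-sign-independent. By Theorem 4.1, the set just constructed has $(D_1)$. This completes the proof of Theorem 5.1.

**Remark 5.1.** By (5.3) and Proposition 5.3, the largest 2-neighborly polytope whose vertices are 0/1 vectors in $\mathbb R^n$ with exactly $k$ ones has $\Theta(n^{\lceil4k/3\rceil/2})$ vertices, for each fixed $k\ge2$. The case $k=2$ is in [18].

## 6 Robust Duality under the Slater Condition

The obstruction in Theorem 3.1 uses a constraint with no strictly feasible point. Under the Slater condition, the covering requirement disappears.

**Theorem 6.1. (Robust duality with a Slater point)** *Every $(m+1)$-neighborly and $(m+1)$-sign-independent support has $(S_m)$. The converse holds if $A$ satisfies (E), and it holds for every support if $k$ is odd or $k=2$.*

*Proof.* [**Sufficiency**] Let $x_0$ be a Slater point and let $\beta_0>\ell$ be real. Choose $y$ feasible for (LP) with $a^Ty<\beta_0$, and put $\mathcal V_0=\{a\}$. For small $\delta>0$, the vector $(1-\delta)y+\delta\phi(x_0)\in K$ solves the strict system in Theorem 3.3(i). Hence $\inf\text{(RP)}<\beta_0$. It follows that $\inf\text{(RP)}\le\ell$, and Lemma 4.1 applies.

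[**Necessity**] Under (E), this is Theorem 3.2. If $k$ is odd, there are no even exponent vectors, so (E) holds. If $k=2$ and (E) fails, then $A$ contains $2e_i$, $2e_j$ and $e_i+e_j$ for some $i\ne j$. Example 4.2 then shows that $(S_m)$ fails. □

Let $M_S(n,k,m)$ be the largest size of a support of degree $k$ with $(S_m)$. Let $z(n,r)$ be the largest number of edges in a bipartite graph on $n$ vertices with no cycle of length at most $2r$.

**Theorem 6.2. (Size of the support with a Slater point)** *Fix $k\ge2$ and $m\ge1$.*

(i) *$M_S(n,k,1)=\Theta(n^{\lceil4k/3\rceil/2})$.*

(ii) *There are constants $c,C>0$ such that, for large $n$,*
$$c\,n^{\frac k2+\frac k{4m+2}}\le M_S(n,k,m)\le C\big(n^{\frac k2+\frac k{2m+2}}+n^{\lceil k/2\rceil}\big).$$

(iii) *$z(n,m+1)\le M_S(n,2,m)\le2z(n,m+1)+n$.*

*Proof.* Put $r=m+1$. Suppose that $A$ has $(S_m)$, and let $A'$ be its set of non-even members. There are at most $n^{k/2}$ even members. If $A'$ is nonempty, it has $(S_m)$ and satisfies (E), so it is $r$-neighborly.

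(i) The upper bound follows by applying (5.3) to $A'$. The lower bound follows from Proposition 5.3 and Theorem 6.1.

(ii) The lower bound follows from Proposition 5.1 with $h=k$ and Theorem 6.1.

For the upper bound, we use the bipartite Moore argument [10]. Add isolated vertices to $\Gamma_{\lfloor k/2\rfloor}(A')$ so that its parts have sizes $n_1=n^{\lfloor k/2\rfloor}$ and $n_2=n^{\lceil k/2\rceil}$. Let $e=|A'|$. We may assume that $e\ge4n_2$.

Repeatedly remove vertices in part $i$ whose degree is below $e/(2n_i)$, for $i=1,2$. Fewer than $e$ edges are lost, so a nonempty graph remains. In it, a non-backtracking walk has at least $e/(4n_i)$ continuations at each vertex of part $i$.

By (5.2), the non-backtracking walks of length $r$ from a fixed vertex have distinct endpoints. Count these walks from one vertex in each part. The two families end in opposite parts, so multiplying the counts gives

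$$\Big(\frac{e^2}{16n_1n_2}\Big)^r\le n_1n_2.$$

Thus $e\le4n^{k/2+k/(2r)}$.

(iii) For $k=2$, the set $A'$ is the edge set of a graph. Some bipartite subgraph contains at least half its edges. By Lemma 2.1, this subgraph has no cycle of length at most $2r$. This gives the upper bound.

Conversely, take a bipartite graph with no such cycle. A nonempty edge set with all degrees even contains a cycle, so its edges form an $r$-sign-independent support.

This support is also $r$-neighborly, as shown in [18, Corollary 14]. Indeed, given a relation with sides $P,Q$, direct the edges of $P$ from left to right and those of $Q$ from right to left. Every vertex involved has an outgoing edge. So there is a directed cycle, of length at most $2\min\{|P|,|Q|\}$. Both sides must therefore have more than $r$ members. Lemma 2.1 and Theorem 6.1 give the lower bound. □

**Remark 6.1.** For $m\ge3$ and $k\ge2$, the exponent $k/2+k/(4m+2)$ is larger than $\lceil k/m\rceil$. This follows from (5.4) when $k>m$ and is immediate otherwise. In these cases, the Slater condition increases the largest admissible support by a power of $n$. For $m=1$, it does not change the order.

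**Remark 6.2.** The theory of $(S_m)$ is less complete than that of $(D_m)$. We have not characterized $(S_m)$ for supports of even degree $k\ge4$ that violate (E), and the bounds in Theorem 6.2(ii) do not match.

Closing the latter gap includes a classical problem. By Theorem 6.2(iii), the assertion $M_S(n,2,m)=\Theta(n^{1+1/(m+1)})$ is equivalent to Erdős's girth conjecture [4] for graphs with no cycle of length at most $2m+2$. It holds for $m=1,2,4$ by the known constructions from generalized polygons; see [2, 14, 18].
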